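\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hTheta}{\widehat{\Theta}}
\DeclareMathOperator{\diag}{diag}

\title{Understanding On-manifold Adversarial Training\\ Through an Explicit Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training changes the distribution that a model learns. For Gaussian data and perturbations along the data manifold, Xiao, Yang, Fan, Wang and Luo (2022) described this change in closed form. Their proof computes the best attack against every model and then differentiates the resulting loss using Danskin's theorem. In this paper, we give a simpler proof, which uses one attack and one model. The attack stretches each principal coordinate of the data, and the model is the law of the stretched data. The inequality $\log u\le u-1$ shows that the model is the unique best response to the attack. The Cauchy--Schwarz inequality in $\R^2$ shows that the attack is a best response to the model. The argument covers generative and eigenspace adversarial training together, and it allows nonlinear attacks and covariance matrices with arbitrary eigenvectors.
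\end{abstract}

\section{Introduction}

Adversarial examples are often explained as small steps away from the data manifold, but steps along the manifold can mislead a classifier as well. \citet{xiao2022} studied attacks of the second kind in the Gaussian mixture model of \citet{ilyas2019}. Their main results (Theorems 5.3 and 5.4 of that paper) solve two min-max training problems, one with perturbations in the latent space of a generative model and one with perturbations in a top eigenspace. In both, training keeps the mean and the eigenvectors of the data and enlarges the leading eigenvalues by an explicit amount.

The answer comes from one scalar quadratic equation per eigenvalue. However, the derivations we know of first evaluate the worst-case loss as a function of the model, and then optimize that function. This suggests the following question:
\begin{center}
\emph{Can the optimal model be certified without computing the worst-case loss of any other model?}
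\end{center}

\paragraph{One attack and one model} It can. Write a principal coordinate of the centered data as $a\xi$, with $\xi$ standard normal, and suppose that a perturbation $\delta$ moves it to $a\xi+w\delta$. The attack $\delta=t\xi$ changes the standard deviation from $a$ to $s=a+wt$. Applied to all coordinates, it produces Gaussian data, which no model fits as well as their own law. Now choose $t$ so that $s^2=as+w^2/L$, with the same constant $L$ in all coordinates. Then every $\delta$ satisfies
\[
\frac{(a\xi+w\delta)^2}{s^2}\le \frac as\,\xi^2+L\delta^2,
\]
with equality at $\delta=t\xi$. After summing over coordinates and taking expectations, the right side depends on the attack only through its budget. Hence no attack does better against this model, and we have a saddle point.

\begin{table}[htbp]
\centering
\caption{Ingredients of the proof of \citet[Appendix A.4]{xiao2022} and of the proof in Appendix~\ref{app:main}.}
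\label{tab:compare}
\medskip
\begin{tabular}{p{0.15\linewidth}p{0.42\linewidth}p{0.32\linewidth}}
\hline
 & Original proof & This paper\\
\hline
Attacks & Matrix Lagrangian over linear attacks, for every model; Woodbury identity & Cauchy--Schwarz in $\R^2$, for one model\\
Models & Natural parameters; Hessian and gradient of the likelihood & $\log u\le u-1$, for one attack\\
Combination & Compactness and Danskin's theorem & Comparison of the two bounds\\
\hline
\end{tabular}
\end{table}

The formulas are not new. What this paper adds is the following:
\begin{itemize}
\item We give a self-contained proof of both theorems from two scalar inequalities. Table~\ref{tab:compare} lists the steps that it replaces.
\item The proof does not restrict the attack to be linear or the model to share the eigenvectors of the data. It also shows that the minimizer is unique, and that each budget determines exactly one multiplier $L$.
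\end{itemize}

\section{Related Work}

\paragraph{Adversarial training of Gaussian models} \citet[Theorem 2]{ilyas2019} obtained the closed form for perturbations in the whole space. The budget in expectation and the approach through Danskin's theorem come from their work, and \citet{xiao2022} adapted both to on-manifold attacks. The quadratic equation that starts our proof is the last step of the proof of Xiao et al.

\paragraph{Distributionally robust estimation} For perturbations in the whole space, the solution is the inverse of the Wasserstein shrinkage estimator of \citet{nguyen2022}. Rescaling the attacked coordinates turns their formula into the on-manifold one. Their derivation uses the formula for the Wasserstein distance between Gaussians and strong duality to reach a semidefinite program, which is then solved analytically. \citet{xie2026} studies per-sample perturbations through a related dual program. \citet{yue2024} and \citet{chen2025} analyze other robust covariance estimators through saddle points, for general classes of divergences. For coding problems over Wasserstein balls, \citet{malik2024} show that the worst scalar source or noise is a Gaussian whose standard deviation has been increased by the radius. Our attack acts in this way on each coordinate.

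\paragraph{Games with logarithmic loss} It is classical that a distribution of maximum entropy, paired with its own density as the prediction, is a saddle point for the logarithmic loss under suitable conditions \citep{topsoe1979,grunwald2004}. Our proof follows this pattern, and its lower bound is Gibbs' inequality. Our contribution is the direct verification of the saddle point for the present problem. No result from the papers above is used in the proof.

\section{Theoretical Analysis: On-manifold Training on Gaussian Data}

We recall the setting of \citet{xiao2022} and state their two theorems. The proof is in Appendix~\ref{app:main}.

\subsection{Model Setup}

\paragraph{Data} The label $y$ is uniform on $\{-1,1\}$, and the input has law $\N(y\mu_*,\Sigma_*)$ in $\R^d$. Multiplying each input by its label leaves the single distribution $\N(\mu_*,\Sigma_*)$. Write $\Sigma_*=U\diag(\lambda_i)U^T$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $U=(u_1,\dots,u_d)$ is orthogonal. Fix $1\le q\le d$ and let $U_q=(u_1,\dots,u_q)$. Both kinds of adversarial example have the form
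\[
x'+W\Delta z,\qquad x'\sim\N\big(\mu_*,U\diag(\lambda_i')U^T\big),\qquad \Delta z\in\R^q.
\]

\paragraph{Generative Adversarial Examples} The generative model is probabilistic PCA with noise variance $\sigma^2\in[0,\lambda_q]$, so that
\[
W=U_q\diag\big(\sqrt{\lambda_1-\sigma^2},\dots,\sqrt{\lambda_q-\sigma^2}\big).
\]
The variances $\lambda_i'$ depend on how samples are encoded and decoded. The main text of \citet{xiao2022} has $\lambda_i'=(\lambda_i-\sigma^2)^2/\lambda_i$ for $i\le q$ and $\lambda_i'=0$ for $i>q$, and their appendix adds two more sampling strategies. We allow any $\lambda_i'\ge0$, which covers all three.

\paragraph{Eigenspace Adversarial Examples} Here $W=U_q$ and $\lambda_i'=\lambda_i$ for all $i$. The case $q=d$ is regular adversarial training.

\paragraph{Training problem} Let $\ell(\,\cdot\,;\Theta)$ be the negative log-density of the Gaussian with parameters $\Theta=(\mu,\Sigma)$. For a budget $\varepsilon>0$, the problem is
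\begin{equation}\label{eq:game}
\min_{\Theta}\ \sup_{\E\|\Delta z\|^2=\varepsilon^2}J(\Theta,\Delta z),
\qquad J(\Theta,\Delta z)=\E\,\ell(x'+W\Delta z;\Theta).
\end{equation}
The norm is Euclidean, and an attack $\Delta z$ is any random vector defined jointly with $x'$. The results are the same if attacks must be functions of $x'$ (Appendix~\ref{app:det}).

Problem \eqref{eq:game} is the modified problem (5.5) of \citet{xiao2022}, with two points made precise. First, the budget is on the second moment. Their display omits the squares, but their Lagrangian and the final form of their constraint in Appendix A.4 include them. Second, the optimal covariance may be singular, because all perturbed data lie in the affine space
\[
\A=\mu_*+\operatorname{span}\{u_i:\lambda_i'>0\}+\operatorname{range}(W).
\]
As usual, we take densities with respect to Lebesgue measure on $\A$, and $\Theta$ ranges over all Gaussians with support $\A$. If $\A=\R^d$, these are all pairs $(\mu,\Sigma)$ with $\Sigma\succ0$. Sec.~\ref{sec:further} justifies both conventions.

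\subsection{Adversarial Distribution Shifts}

\begin{theorem}[Generative adversarial training]\label{thm:gat}
For generative adversarial examples with $W\ne0$, problem \eqref{eq:game} has the unique minimizer $\mu_{gat}=\mu_*$, $\Sigma_{gat}=U\diag(\lambda_i^{gat})U^T$, where
\[
\lambda_i^{gat}=\frac14\left[2\lambda_i'+\frac{4(\lambda_i-\sigma^2)}{L}
+2\sqrt{(\lambda_i')^2+\frac{4\lambda_i'(\lambda_i-\sigma^2)}{L}}\,\right]\quad\text{for }i\le q,
\]
and $\lambda_i^{gat}=\lambda_i'$ for $i>q$. The multiplier $L$ is the unique positive solution of
\[
\sum_{i\le q:\ \lambda_i>\sigma^2}\frac{\lambda_i-\sigma^2}{L^2\lambda_i^{gat}}=\varepsilon^2.
\]
\end{theorem}

\begin{theorem}[Eigenspace adversarial training]\label{thm:eat}
For eigenspace adversarial examples, problem \eqref{eq:game} has the unique minimizer $\mu_{eat}=\mu_*$, $\Sigma_{eat}=U\diag(\lambda_i^{eat})U^T$, where
\[
\lambda_i^{eat}=\frac14\left[2\lambda_i+\frac4{L_2}+2\sqrt{\lambda_i^2+\frac{4\lambda_i}{L_2}}\,\right]\quad\text{for }i\le q,
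\]
and $\lambda_i^{eat}=\lambda_i$ for $i>q$. The multiplier $L_2$ is the unique positive solution of $\sum_{i\le q}(L_2^2\lambda_i^{eat})^{-1}=\varepsilon^2$.
\end{theorem}

These are the formulas of \citet{xiao2022}, with the factor $\lambda_i'$ or $\lambda_i$ moved under the square root so that they are also defined at zero. That paper minimizes over covariances that are diagonal in the basis $U$. The minimizers above belong to that class, so they solve the restricted problem too.

\paragraph{Take-away Message} In both theorems, the robust model is the law of the data after a strongest attack on that model. The attack adds to the standard deviation in each direction it can reach. The square roots appear only when this addition is rewritten in terms of variances and $L$.

\section{Further Analysis of the Training Problem}\label{sec:further}

The remarks in this section concern the formulation of \eqref{eq:game}. The proof does not depend on them.

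\paragraph{The budget must be squared} Suppose that attacks were constrained only by $\E\|\Delta z\|=\varepsilon$. Take a unit vector $v$ with $Wv\ne0$ and an event $B$ of probability $\rho$, and let $\Delta z=(\varepsilon/\rho)\mathbf 1_Bv$. This attack is feasible, while $\E\|W\Delta z\|^2=\varepsilon^2\|Wv\|^2/\rho\to\infty$ as $\rho\to0$. Since $\ell(\,\cdot\,;\Theta)$ grows quadratically on $\A$, every model would have infinite worst-case loss.

\paragraph{Singular solutions are limits of regular ones} If $\A\ne\R^d$ and densities are taken on $\R^d$, the objective is unbounded below, as one sees by shrinking the model variance normal to $\A$. Instead of restricting to $\A$, one could give $x'$ a variance $\tau>0$ in each direction $u_i$ normal to $\A$. Theorem~\ref{thm:general} then applies on all of $\R^d$. It gives the eigenvalue $\tau$ in those directions and leaves the mean, the multiplier and the other eigenvalues unchanged. Letting $\tau\to0$ recovers Theorems~\ref{thm:gat} and~\ref{thm:eat}, including their zero eigenvalues.

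\paragraph{Other budgets} The proof applies word for word to the constraint $\E\|\Delta z\|^2\le\varepsilon^2$. If $\varepsilon=0$ or $W=0$, the data do not move, and Gibbs' inequality \eqref{eq:lower} alone shows that the minimizer is the law of $x'$. This agrees with the formulas, with the multiplier read as $\infty$ when $\varepsilon=0$.

\section{Conclusion}

The closed forms for on-manifold adversarial training follow from one explicit saddle point, and each half of the saddle point condition is a scalar inequality. Like the original theorems, our result concerns a budget in expectation. It makes no claim about a bound imposed on every sample, which the stretching attack does not satisfy.

\appendix
\section{Proof of the Theorems}

\subsection{Proof of Thm.~\ref{thm:gat} and Thm.~\ref{thm:eat}}\label{app:main}

Both theorems are instances of one statement about standard deviations.

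\begin{theorem}[General form]\label{thm:general}
Let $x'\sim\N(\mu_*,U\diag(a_i^2)U^T)$ and $W=U_q\diag(w_1,\dots,w_q)\ne0$, where $a_i,w_i\ge0$. Put $w_i=0$ for $i>q$. For $L>0$, define
\[
s_i=\frac{a_i+\sqrt{a_i^2+4w_i^2/L}}{2},\qquad
t_i=\frac{w_i}{Ls_i}\quad(t_i=0\text{ if }w_i=0).
\]
For each $\varepsilon>0$, exactly one $L$ satisfies $\sum_it_i^2=\varepsilon^2$. For this $L$, the unique minimizer of \eqref{eq:game} is $\hTheta=(\mu_*,U\diag(s_i^2)U^T)$.
\end{theorem}

\begin{proof}
If $w_i>0$, then $2Ls_i=La_i+\sqrt{L^2a_i^2+4Lw_i^2}$ increases continuously and strictly from $0$ to $\infty$ with $L$. Hence $\sum_it_i^2$ decreases continuously and strictly from $\infty$ to $0$, which determines $L$. By the definitions,
\begin{equation}\label{eq:root}
s_i^2=a_is_i+w_i^2/L\qquad\text{and}\qquad s_i=a_i+w_it_i.
\end{equation}
After an isometry of $\R^d$, we may assume $\mu_*=0$ and $U=I$. Then $\A$ is spanned by the coordinates with $s_i>0$. Write $x_i'=a_i\xi_i$ with $\xi\sim\N(0,I)$, drawing $\xi_i$ independently when $a_i=0$. For any attack, put $\Delta z_i=0$ for $i>q$.

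\medskip\noindent\emph{One attack against all models.}
The attack $\Delta z_i^*=t_i\xi_i$ is feasible, since $\sum_it_i^2=\varepsilon^2$. By \eqref{eq:root}, the perturbed point $Y=x'+W\Delta z^*$ has coordinates $s_i\xi_i$, so its density $\hat p$ on $\A$ is that of the model $\hTheta$. Let $p$ be the density of a model $\Theta\ne\hTheta$. Since $-\log u\ge1-u$, with equality only at $u=1$,
\begin{equation}\label{eq:lower}
J(\Theta,\Delta z^*)-J(\hTheta,\Delta z^*)
=\E\Big[-\log\frac{p(Y)}{\hat p(Y)}\Big]
>\E\Big[1-\frac{p(Y)}{\hat p(Y)}\Big]=0.
\end{equation}

\medskip\noindent\emph{One model against all attacks.}
Let $\Delta z$ be feasible and let $s_i>0$. The Cauchy--Schwarz inequality and \eqref{eq:root} give
\[
(a_i\xi_i+w_i\Delta z_i)^2
\le\Big(a_is_i+\frac{w_i^2}{L}\Big)\Big(\frac{a_i}{s_i}\xi_i^2+L(\Delta z_i)^2\Big)
=s_i^2\Big(\frac{a_i}{s_i}\xi_i^2+L(\Delta z_i)^2\Big).
\]
For $\Delta z_i=t_i\xi_i$, both sides equal $s_i^2\xi_i^2$. We have $\ell(x;\hTheta)=c+\frac12\sum_{i:s_i>0}x_i^2/s_i^2$ for a constant $c$. Dividing by $2s_i^2$, summing and taking expectations therefore yields
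\begin{equation}\label{eq:upper}
J(\hTheta,\Delta z)\le c+\frac12\sum_{i:s_i>0}\frac{a_i}{s_i}+\frac{L\varepsilon^2}{2}=J(\hTheta,\Delta z^*).
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, every $\Theta\ne\hTheta$ satisfies
\[
\sup_{\Delta z}J(\hTheta,\Delta z)=J(\hTheta,\Delta z^*)<J(\Theta,\Delta z^*)\le\sup_{\Delta z}J(\Theta,\Delta z).\qedhere
\]
\end{proof}

Squaring the definition of $s_i$ gives
\[
s_i^2=\frac14\left[2a_i^2+\frac{4w_i^2}{L}+2\sqrt{a_i^4+\frac{4a_i^2w_i^2}{L}}\,\right],
\]
which equals $a_i^2$ for $i>q$. Theorem~\ref{thm:gat} is the case $a_i^2=\lambda_i'$, with $w_i^2=\lambda_i-\sigma^2$ for $i\le q$. Theorem~\ref{thm:eat} is the case $a_i^2=\lambda_i$, with $w_i=1$ for $i\le q$. \qed

\subsection{Deterministic Attacks}\label{app:det}

Suppose that attacks must be functions of $x'$. The bound \eqref{eq:upper} still holds, so it suffices to find, for each $\Theta$, a deterministic attack with loss at least $J(\Theta,\Delta z^*)$. If $a_i>0$ whenever $w_i>0$, then $\Delta z^*$ is itself a linear function of $x'-\mu_*$, and there is nothing to prove.

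Otherwise, for each $i$ with $a_i=0<w_i$, replace $\xi_i$ in $\Delta z^*$ by an independent fair sign. The perturbed point keeps its mean and covariance, and $\ell$ is quadratic, so the expected loss is still $J(\Theta,\Delta z^*)$. Each fixed choice of signs gives a feasible deterministic attack, and at least one choice does as well as the average. \qed

\end{document}
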